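\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{nicefrac}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}[1]{\operatorname{tr}\left(#1\right)}

\title{Shannon-order and optimal decision making:\\ a short proof by convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
L\"ammel and Shikhman showed that no set of decision makers ranks channels exactly as the Shannon-order does. Their proof classifies the $2\times 2$ utility matrices and then reaches channels of size $m\times(2^{m-2}+1)$ by induction. We replace both steps by one observation: maximal expected utility is convex in the channel, whereas the midpoint of two Shannon-garblings need not be a Shannon-garbling. The resulting proof takes a few lines and covers all sizes $m\times n$ with $m,n\ge 2$ and all input distributions. We also condense the proof of their characterization of the convexified Shannon-order, and answer their question on Shannon-usefulness in the negative.
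\end{abstract}

\section{Introduction}
\label{sec:intro}

A channel can be judged by the decisions it supports, or by the other channels it can simulate. To compare these two viewpoints we use the setting of \citet{ls:2019}. A channel with $n$ input and $m$ output letters is a stochastic matrix $C\in\R^{m\times n}$, where stochastic always means column stochastic. We write $\mathcal A_k$ for the set of stochastic $k\times k$ matrices. The probabilities of the input letters form the diagonal matrix $\Pi\in\R^{n\times n}$. A decision maker has a utility matrix $U\in\R^{n\times m}$ and responds to the output with a strategy $A\in\mathcal A_m$. The maximal expected utility is
\begin{equation}
\label{eq:value}
v_U(C)=\max_{A\in\mathcal A_m}\tr{U\cdot A\cdot C\cdot\Pi}.
\end{equation}
If all input letters have positive probability, the theorem of \citet{blackwell:1953} says that $v_U(C)\ge v_U(\bar C)$ holds for all $U$ precisely when $\bar C=M\cdot C$ for some $M\in\mathcal A_m$. Shannon's notion of simulation admits a coder in front of the channel, in addition to the decoder $M$.

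\begin{definition}[Shannon-order, \citet{shannon:1958}]
The Shannon-garblings of a channel $C\in\R^{m\times n}$ are the elements of
\[
\Phi_S(C)=\left\{M\cdot C\cdot N \,\middle|\, M\in\mathcal A_m,\ N\in\mathcal A_n\right\}.
\]
We write $C\trianglerighteq_S\bar C$ if $\bar C\in\Phi_S(C)$.
\end{definition}

Coding can increase $v_U$ \citep[see][]{rauh:2017}, so Blackwell's equivalence does not carry over to this order. \citet{ls:2019} prove two theorems in response. Their Theorem~1 says that, for $n=2^{m-2}+1$ and $m\ge2$, the equivalence cannot be restored by restricting the set of utility matrices. This is their hardest result, and we know of no proof other than theirs. It begins with a case analysis of all $2\times2$ utility matrices. It continues with an induction on $m$, which needs a pigeonhole argument and a case analysis of block matrices. A further reduction handles non-uniform inputs. Their Theorem~2 says that an equivalence does hold once both the order and the decision problem allow mixtures of coder--decoder pairs.

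Our main contribution is a direct proof of the first theorem, given in Section~\ref{sec:neg}. It uses no earlier results, never inspects a utility matrix, and works for all $m,n\ge2$ and all $\Pi$ at once. Section~\ref{sec:pos} proves the second theorem. There we only shorten the known separation argument and claim no new method. Together, the two sections settle the question left open in Remark~6 of \citet{ls:2019}.

\section{Reduced Blackwell-usefulness and Shannon-order}
\label{sec:neg}

In this section the input distribution $\Pi$ is arbitrary.

\begin{definition}[Reduced Blackwell-usefulness, \citet{ls:2019}]
Given a set $\mathcal U\subseteq\R^{n\times m}$ and channels $C,\bar C\in\R^{m\times n}$, we write $C\succcurlyeq_B^{\mathcal U}\bar C$ if $v_U(C)\ge v_U(\bar C)$ for all $U\in\mathcal U$.
\end{definition}

The question is whether some $\mathcal U$ satisfies
\begin{equation}
\label{eq:equiv}
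C\trianglerighteq_S\bar C\quad\Leftrightarrow\quad C\succcurlyeq_B^{\mathcal U}\bar C
\qquad\text{for all channels } C,\bar C\in\R^{m\times n}.
\end{equation}
For fixed $C$, the right-hand side will be seen to describe a convex set of channels $\bar C$. We first show that the left-hand side need not.

\begin{lemma}[Failure of convexity]
\label{lem:mid}
For $m,n\ge2$, let $C,C'\in\R^{m\times n}$ be the channels whose first two rows are
\[
\begin{pmatrix}
1&\nicefrac12&\cdots&\nicefrac12\\
0&\nicefrac12&\cdots&\nicefrac12
\end{pmatrix}
\quad\text{and}\quad
\begin{pmatrix}
\nicefrac12&0&\cdots&0\\
\nicefrac12&1&\cdots&1
\end{pmatrix},
\]
respectively, and whose other rows are zero. Then $C'$ is a Shannon-garbling of $C$, but $\bar C=\frac12(C+C')$ is not.
\end{lemma}

\begin{proof}
To obtain $C'$ from $C$, code input letter $1$ as $2$ and every other input letter as $1$, and swap the output letters $1$ and $2$.

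Suppose that $\bar C=M\cdot C\cdot N$ with stochastic $M$ and $N$, and let the first row of $M$ begin with $a,b\in[0,1]$. Every entry in the first row of $M\cdot C$ equals $a$ or $\frac{a+b}2$. Since $N$ is stochastic, the entries $\frac34$ and $\frac14$ in the first row of $\bar C$ are convex combinations of these two numbers. Hence
\[
a\le\tfrac14,\quad \tfrac{a+b}2\ge\tfrac34
\qquad\text{or}\qquad
a\ge\tfrac34,\quad \tfrac{a+b}2\le\tfrac14 .
\]
This gives $b\ge\frac54$ or $b\le-\frac14$, a contradiction.
\end{proof}

\begin{theorem}[$m,n\ge2$]
\label{th:neg}
For $m,n\ge2$ and any input distribution, no set $\mathcal U\subseteq\R^{n\times m}$ of utility matrices satisfies \eqref{eq:equiv}.
\end{theorem}

\begin{proof}
Suppose that $\mathcal U$ does. Take $C,C',\bar C$ from Lemma~\ref{lem:mid}, and let $U\in\mathcal U$. From $C\trianglerighteq_S C'$ and \eqref{eq:equiv} we get $v_U(C')\le v_U(C)$. By \eqref{eq:value}, $v_U$ is a maximum of linear functions, hence convex. Therefore
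\[
v_U(\bar C)\le\tfrac12\,v_U(C)+\tfrac12\,v_U(C')\le v_U(C).
\]
Thus $C\succcurlyeq_B^{\mathcal U}\bar C$, and \eqref{eq:equiv} yields $C\trianglerighteq_S\bar C$, contrary to Lemma~\ref{lem:mid}.
\end{proof}

The case $n=2^{m-2}+1$ gives Theorem~1 of \citet{ls:2019}, together with the extension to non-uniform inputs in their Remark~4.

\begin{remark}[Origin of the ingredients]
For $m=n=2$, the channels $C$ and $\bar C$ are those of Example~3 in \citet{ls:2019}, up to swapping the rows of $\bar C$. There they exclude only the sets $\mathcal U$ consisting of positive multiples of permutation matrices, and the rest of the proof is a reduction to that case. What we add is that $\bar C$ is a midpoint of Shannon-garblings of $C$, which excludes every $\mathcal U$ without any reduction.

The convexity of $v_U$ is classical. It is also known that mixtures of coder--decoder pairs achieve more than single pairs \citep[see][Section~II]{zhang:2013}. \citet[Example~1]{heinosaari:2020} average a matrix with a relabeled copy to show that the communication matrices of a qubit form a non-convex set. Their Proposition~2 records the standard device of padding a channel with repeated inputs and unused outputs.
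\end{remark}

\begin{remark}[Scope of Theorem~\ref{th:neg}]
The range $m,n\ge2$ is optimal. If $m=1$ or $n=1$, any two channels are Shannon-garblings of each other, so $\mathcal U=\{0\}$ satisfies \eqref{eq:equiv}. Moreover, the proof uses nothing about $v_U$ except its convexity. Hence no family of convex functions of the channel characterizes the Shannon-order for $m,n\ge2$. In particular, it does not help to give decision makers more actions or individual input distributions.
\end{remark}

\section{Shannon-usefulness and its convexification}
\label{sec:pos}

The obstruction of Section~\ref{sec:neg} disappears when $\Phi_S(C)$ is replaced by its convex hull.

\begin{definition}[Convexified Shannon-order, \citet{shannon:1958}]
Let $\Phi_{cS}(C)$ be the convex hull of $\Phi_S(C)$. We write $C\trianglerighteq_{cS}\bar C$ if $\bar C\in\Phi_{cS}(C)$.
\end{definition}

\begin{definition}[Convexified Shannon-usefulness, \citet{ls:2019}]
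For channels $C,\bar C\in\R^{m\times n}$ we write $C\succcurlyeq_{cS}\bar C$ if
\[
\max_{D\in\Phi_{cS}(C)}\tr{U\cdot D\cdot\Pi}\ \ge\ \max_{D\in\Phi_{cS}(\bar C)}\tr{U\cdot D\cdot\Pi}
\qquad\text{for all } U\in\R^{n\times m}.
\]
The same condition with $\Phi_S$ in place of $\Phi_{cS}$ defines Shannon-usefulness, written $C\succcurlyeq_S\bar C$.
\end{definition}

From now on all input letters have positive probability. The original proof assumes this too, since it inverts $\Pi$. The assumption cannot be dropped: if the input is deterministic, all channels are equally useful.

The next result is Theorem~2 of \citet{ls:2019}, who adapt separation proofs of Blackwell's Theorem such as that of \citet{leshno:1992}. A closely related characterization by games was obtained earlier by \citet[Theorem~2]{nasser:2017} from the minimax theorem. Below, the usual nearest-point construction supplies the separating utility matrix directly.

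\begin{theorem}[\citet{ls:2019}]
\label{th:pos}
Any two channels $C,\bar C\in\R^{m\times n}$ satisfy
\[
C\trianglerighteq_{cS}\bar C\quad\Leftrightarrow\quad C\succcurlyeq_{cS}\bar C.
\]
\end{theorem}

\begin{proof}
Put $K=\Phi_{cS}(C)$. Expanding one column at a time writes each stochastic matrix as a convex combination of stochastic $0$--$1$ matrices, as noted by \citet{shannon:1958}. By bilinearity, $K$ is the convex hull of the finitely many products $M\cdot C\cdot N$ with such matrices $M,N$. So $K$ is compact.

\underline{$\Rightarrow$:} Products of stochastic matrices are stochastic. Hence each linear map $D\mapsto M\cdot D\cdot N$ with stochastic $M,N$ sends $\Phi_S(C)$ into itself, and therefore $K$ into itself. As $K$ is convex, $\bar C\in K$ implies $\Phi_{cS}(\bar C)\subseteq K$, and so $C\succcurlyeq_{cS}\bar C$.

\underline{$\Leftarrow$:} We use the inner product $\langle X,Y\rangle=\tr{X^T\cdot Y}$. Let $D^*$ be a point of $K$ nearest to $\bar C$, and put $W=\bar C-D^*$. For $D\in K$, the function $\|W-t(D-D^*)\|^2$ of $t\in[0,1]$ is minimal at $t=0$. Its derivative there is nonnegative, that is, $\langle W,D\rangle\le\langle W,D^*\rangle$. The utility matrix $U=\Pi^{-1}\cdot W^T$ satisfies $\tr{U\cdot D\cdot\Pi}=\langle W,D\rangle$ for every $D$. Since $\bar C\in\Phi_{cS}(\bar C)$, the assumption $C\succcurlyeq_{cS}\bar C$ gives
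\[
\langle W,\bar C\rangle\le\max_{D\in K}\,\langle W,D\rangle=\langle W,D^*\rangle.
\]
This says $\|W\|^2\le0$, so $\bar C=D^*\in K$.
\end{proof}

\citet[Remark~6]{ls:2019} ask whether the same equivalence holds without convexification. It does not.

\begin{corollary}[Shannon-usefulness]
Shannon-usefulness is equivalent to the convexified Shannon-order. For all $m,n\ge2$ it differs from the Shannon-order.
\end{corollary}

\begin{proof}
A linear function has the same maximum on a compact set and on its convex hull. Hence $\succcurlyeq_S$ coincides with $\succcurlyeq_{cS}$, and by Theorem~\ref{th:pos} with $\trianglerighteq_{cS}$. The channels of Lemma~\ref{lem:mid} satisfy $C\trianglerighteq_{cS}\bar C$, but not $C\trianglerighteq_S\bar C$.
\end{proof}

\end{document}
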